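# The Core and the Limits of Higher-Order Welfarism

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peters and Skowron proved that an approval-based committee rule cannot satisfy the core if it maximizes a function of the voters' utilities. We ask how much more an objective function has to know. A rule has *order $r$* if its objective sees, for every group of at most $r$ voters, how many committee members the whole group approves. Welfarist rules have order 1. We show that the least order of a rule satisfying the core with $k$ seats is $\log_2 k-O(\log\log k)$. The lower bound holds for arbitrary objectives, and the upper bound uses the recent core existence theorem of Becker, Greger, and Peters.

We then consider approximations. For $k\ge 144$, no rule of order 1 approximates the core to a factor below 2, the factor achieved by Proportional Approval Voting. This answers a question of Peters and Skowron. For Pareto-optimal rules, and more generally for rules that never elect a candidate while rejecting one with a strict superset of supporters, the barrier extends much further: a factor of $2-\varepsilon$ requires order $\Omega(\varepsilon\log k/\log\log k)$.

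## 1 Introduction

A common way to elect a committee of $k$ candidates from approval ballots is to give every committee a score and return those with the highest score. Thiele's rule from 1895, now called Proportional Approval Voting (PAV), works in this way. Its score depends only on how many committee members each voter approves. Rules with this feature are called *welfarist*.

A demanding test of proportionality is the *core* (Aziz et al., 2017): no group of voters should be able to make all its members better off using only its proportional share of the seats. Peters and Skowron (2020) showed that every welfarist rule fails this test. They also showed that PAV approximates the core within a factor of 2, and that this is optimal subject to the Pigou–Dalton principle. They asked whether it is optimal among all welfarist rules.

The obstacle is not maximization as such. Becker, Greger, and Peters (2026) have since proved that the core is always non-empty, and their rule also maximizes a score. That score, however, uses the full set of supporters of every committee member. This paper studies the objectives between these two extremes.

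### An example

Take six voters and $k=12$ seats. Every voter has a large supply of *private* candidates, approved by her alone. In addition, each of the two profiles below has four shared candidates, which we name by their supporters. In each profile, consider the committee consisting of the four shared candidates and the listed numbers of private candidates.

| | shared candidates | elected private candidates of voters $1,\dots,6$ |
|---|---|---|
| (a) | $\{1,2\},\{1,3\},\{2,3\},\{4,5,6\}$ | $2,2,1,1,1,1$ |
| (b) | $\{1,2,3\},\{4,5\},\{4,6\},\{5,6\}$ | $3,3,2,0,0,0$ |

Both committees give the utilities $(4,4,3,2,2,2)$. They also look the same to every pair of voters: two voters have one common representative if they belong to the same half, and none otherwise.

Yet committee (a) is in the core and committee (b) is not. Voters 4, 5, and 6 are entitled to six seats. In (b), they can reach utility 3 with their three shared candidates and one private candidate each. In (a), they would need seven seats.

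So pairwise information does not reveal how many seats a group is using. This alone is not an impossibility, since a rule may choose other committees. It could even distort its choice on purpose, so that the little it sees gives away the rest. Our proofs have to exclude all such strategies.

### Objectives of higher order

We say that a rule has *order $r$* if it maximizes a function of the numbers $|W\cap\bigcap_{i\in J}A_i|$. Here $W$ is the committee, $A_i$ is the ballot of voter $i$, and $J$ ranges over the groups of at most $r$ voters. The function need not be symmetric, monotone, or computable. It may also depend on the corresponding numbers for the whole candidate set, such as the ballot sizes.

Earlier work escapes the limits of welfarism by changing the setting. PAV satisfies the core if every candidate has $k$ copies (Brill et al., 2024), and with unlimited copies it is also priceable (Gölz and Yaghoubizade, 2026). Some PAV committee is in the core if $k\le 8$ (Peters, 2025). Baychkov (2026) obtains affordable outcomes by letting the objective depend on a variable committee size. We keep the setting and vary only what the objective sees.

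### Summary of results

Throughout, $\log$ denotes the binary logarithm.

| order of the rule | can it satisfy the core? | best approximation factor |
|---|---|---|
| $1$ (includes all welfarist rules) | no, for $k\ge 64$ | $2$, for $k\ge144$ |
| at most $\frac{\varepsilon}{432}\cdot\frac{\log k}{\log\log k}$ | no | between $2-\varepsilon$ and $2$, among rules that respect dominance |
| at most $\log k-2\log(\log k+2)-3$ | no | not determined |
| $\lfloor\log k\rfloor+1$ | yes | $1$ |

*Table 1: What rules of each order can achieve with $k\ge4$ seats, where $0<\varepsilon\le1$.*

Our first main result extends the impossibility of Peters and Skowron from order 1 to every order $r$ with $(r+1)^2 2^{r+3}\le k$ (Theorem 1). This is optimal up to an additive $O(\log\log k)$ in $r$, because the rule of Becker, Greger, and Peters turns out to have order $\lfloor\log k\rfloor+1$ (Theorem 2).

For approximations, we first show that PAV is optimal among all rules of order 1 when $k\ge144$ (Theorem 3). One might expect the factor to improve gradually as the order grows. Our second main result shows that this does not happen for rules that *respect dominance*, a weak consequence of Pareto-optimality (Theorem 4). Among these rules, no constant factor below 2 is attainable at any fixed order, or at any order $o(\log k/\log\log k)$.

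## 2 The Model and the Order of a Rule

### 2.1 Elections and the core

There is a set $N=\{1,\dots,n\}$ of voters and a finite set $C$ of at least $k$ candidates. A *profile* $P=(A_1,\dots,A_n)$ lists the approval ballots $A_i\subseteq C$. We write $N(c)$ for the set of voters approving $c$, and $u_i(T)=|A_i\cap T|$ for the utility of voter $i$ from $T\subseteq C$. The *welfare vector* of $T$ is $(u_i(T))_{i\in N}$. A *committee* is a set of exactly $k$ candidates. A *rule* $f$ returns a non-empty set $f(P,k)$ of winning committees.

A *deviation* is a pair $(S,T)$ with $\emptyset\ne S\subseteq N$, $T\subseteq C$, and $|T|\le k|S|/n$. A committee $W$ is in the *core* if no deviation has $u_i(T)>u_i(W)$ for all $i\in S$. Following Peters and Skowron (2020), $W$ is in the *$\lambda$-core* if no deviation has
$$u_i(T)>\max(\lambda\, u_i(W),1)\qquad\text{for all } i\in S .$$
A rule satisfies one of these properties *at size $k$* if, for every profile $P$, all committees in $f(P,k)$ do.

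A rule *respects dominance* if for no winning committee $W$ there are $c\in W$ and $d\notin W$ with $N(c)\subsetneq N(d)$. Every Pareto-optimal rule respects dominance, since exchanging $c$ for $d$ would be a Pareto improvement.

### 2.2 Rules of order $r$

For $J\subseteq N$ and $T\subseteq C$, the *overlap* of $J$ in $T$ is $o_J(T)=|\{c\in T: J\subseteq N(c)\}|$. Thus $o_\emptyset(T)=|T|$ and $o_{\{i\}}(T)=u_i(T)$. Let $\Phi_r(T)=(o_J(T))_{J\subseteq N,\,|J|\le r}$.

**Definition 1.** Let $r\ge1$ be an integer. A rule $f$ has *order $r$* at size $k$ if for every $n$ there is a real-valued function $g$ such that, for all profiles $P$ with $n$ voters,
$$f(P,k)=\operatorname*{argmax}_{W\subseteq C,\ |W|=k}\ g\big(\Phi_r(W),\Phi_r(C)\big).$$

A rule of order $r$ also has every larger order. Welfarist rules have order 1, and so do rules whose scores also use ballot sizes. PAV maximizes $\sum_i(1+\frac12+\dots+\frac1{u_i(W)})$. It has order 1, is Pareto-optimal, and satisfies the 2-core (Peters and Skowron, 2020).

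As in the definition of welfarism, the rule returns all maximizers. Breaking ties by a second function of the same arguments stays within Definition 1. Arbitrary tie-breaking cannot be allowed, since every rule refines a constant objective.

### 2.3 Profiles that an objective cannot tell apart

Peters and Skowron compare two profiles in which the same two welfare vectors are feasible. We develop this idea by taking the best committee over a whole family of profiles.

A *skeleton* is a finite multiset $H$ of subsets of $N$, each of size at least 2. Let $o_J(H)$ be the number of its members that contain $J$, and let $\deg_i(H)=o_{\{i\}}(H)$. The *excess* of $H$ is
$$\operatorname{ex}(H)=\sum_{X\in H}(|X|-1)=\sum_{i\in N}\deg_i(H)-|H| .$$
We write $+$ for the multiset sum, under which all these quantities are additive. Two skeletons are *$r$-equivalent* if they have the same excess and the same value $o_J$ for every $J$ with $2\le|J|\le r$.

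Let $\mathcal H$ be a finite non-empty family of pairwise $r$-equivalent skeletons. Let $M$ be $k+1$ plus the largest degree occurring in $\mathcal H$. For $H\in\mathcal H$, the profile $P(H)$ has

- one *shared* candidate for each member $X$ of $H$, approved exactly by $X$, and
- for each voter $i$, exactly $M-\deg_i(H)\ge k+1$ *private* candidates, approved only by $i$.

For a set $T$ of candidates in $P(H)$, let $H_T\subseteq H$ be its shared part. Counting approvals gives
$$|T|=\sum_{i\in N}u_i(T)-\operatorname{ex}(H_T). \tag{1}$$

**Lemma 1.** *Let $f$ have order $r$ at size $k$. There are $H\in\mathcal H$ and $W\in f(P(H),k)$ with the following property. Suppose that $H'\in\mathcal H$, that $G\subseteq H'$ is $r$-equivalent to $H_W$, and that $\deg_i(G)\le u_i(W)$ for all $i$. Then $f(P(H'),k)$ contains a committee with shared part $G$ and with the same welfare vector as $W$.*

We call such a committee $W$ *leading*.

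*Proof.* By (1), the vector $\Phi_r(T)$ is determined by the welfare vector of $T$ and the $r$-equivalence class of $H_T$. Every voter approves exactly $M$ candidates, so $\Phi_r(C)$ is the same in all profiles $P(H)$. Choose $H\in\mathcal H$ and a committee $W$ in $P(H)$ so that the value of $g$ is largest among all such pairs. Then $W$ wins in $P(H)$.

Given $H'$ and $G$, let $W'$ consist of $G$ and of $u_i(W)-\deg_i(G)$ private candidates of each voter $i$. Then $\Phi_r(W')=\Phi_r(W)$, and in particular $|W'|=k$. So $W'$ also attains the largest value of $g$, and it wins in $P(H')$. ∎

## 3 The Exact Core

### 3.1 No rule of low order satisfies the core

The example in the introduction exchanges the even subsets of three voters for the odd subsets. We now do the same with $r+1$ voters, using many copies. A core committee can leave out only a few shared candidates, so the exchange remains available whatever the rule does.

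**Theorem 1.** *If $k\ge (r+1)^2\,2^{r+3}$, then no rule of order $r$ satisfies the core at size $k$.*

*Proof.* Let $s=r+1$, and split $n=2s$ voters into two groups $X$ and $Y$ of size $s$. For $Z\in\{X,Y\}$, let $E_Z$ consist of the subsets of $Z$ of even size at least 2, and let $O_Z$ consist of those of odd size at least 3.

A proper subset $J$ of $Z$ lies in $2^{r-|J|}$ even subsets of $Z$ and in equally many odd ones. Hence $o_J(E_Z)=o_J(O_Z)$ for $2\le|J|\le r$. Each voter in $Z$ has degree $2^{r-1}$ in $E_Z$ and degree $2^{r-1}-1$ in $O_Z$. Since $|E_Z|=2^r-1$ and $|O_Z|=2^r-s$, we obtain
$$\operatorname{ex}(E_Z)=\operatorname{ex}(O_Z)+1. \tag{2}$$
Thus $E_X+O_Y$ and $O_X+E_Y$ are $r$-equivalent, and so are all the skeletons
$$H^\tau=\tau\,(E_X+O_Y)+(8s-\tau)\,(O_X+E_Y),\qquad \tau=0,\dots,8s .$$
These form our family $\mathcal H$. All their degrees are at most $s2^{r+2}$, which is at most $\lfloor k/n\rfloor$ by the assumption on $k$.

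Let $V$ be any core committee in any $P(H^\tau)$, and let $k_Z(V)$ be the number of its members whose supporters lie in $Z$. Then $k_X(V)+k_Y(V)=k$. We claim that

1. $u_i(V)\ge\lfloor k/n\rfloor$ for every voter $i$,
2. fewer than $2s$ shared candidates are missing from $V$, and
3. $|k_X(V)-k/2|<s$.

The first statement holds because voter $i$ can deviate alone to $\lfloor k/n\rfloor$ private candidates.

For the other two, let $d_Z$ be the number of shared candidates of $Z$ that are missing from $V$. Let $T$ consist of all shared candidates of $Z$, together with enough private candidates to give each $i\in Z$ utility exactly $u_i(V)+1$. This is possible by the first statement. Apply (1) to $T$ and to the part of $V$ supported in $Z$. Every missing shared candidate contributes at least 1 to the excess, so $|T|\le k_Z(V)+s-d_Z$. As $V$ is in the core, $Z$ cannot afford $T$. Therefore
$$k_Z(V)+s-d_Z>k/2\qquad\text{for } Z\in\{X,Y\}.$$
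Adding these two inequalities gives $d_X+d_Y<2s$. They also show that both $k_X(V)$ and $k_Y(V)$ exceed $k/2-s$, which gives the third statement.

Now suppose that $f$ has order $r$ and satisfies the core, and let $W\in f(P(H^\tau),k)$ be leading. Exchanging the names of $X$ and $Y$ if necessary, we may assume $\tau\ge4s$. By the second statement, $H_W$ contains $2s$ copies of $E_X+O_Y$. Replace them by $2s$ copies of $O_X+E_Y$. The result is a skeleton $G\subseteq H^{\tau-2s}$ that is $r$-equivalent to $H_W$. By the first statement, $\deg_i(G)\le u_i(W)$ for all $i$.

By Lemma 1, some winning committee $W'$ in $P(H^{\tau-2s})$ has shared part $G$ and the same welfare vector as $W$. By (1) and (2), $k_X(W')=k_X(W)+2s$. So $W$ and $W'$ cannot both satisfy the third statement, although both are in the core. This is a contradiction. ∎

### 3.2 Logarithmic order suffices

The converse combines two known results. The first is the following theorem, which we use only in this subsection.

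**Theorem** (Becker, Greger, and Peters, 2026). *There is a function $F$ on finite probability vectors, called harmonic entropy, which is unaffected by permuting coordinates or adding zero coordinates, and which has the following property. For a committee $W$, let $\operatorname{HE}(W)$ be the maximum of $\sum_{i\in N}F\big(\rho_i,(p_{ic})_{c\in A_i\cap W}\big)$ over all non-negative reserves $\rho_i$ and payments $p_{ic}$ satisfying*
$$\rho_i+\sum_{c\in A_i\cap W}p_{ic}=1,\qquad p_{ic}\le\rho_i,\qquad\sum_{i\in N(c)}p_{ic}\le \frac nk .$$
*Then every committee that maximizes $\operatorname{HE}$ is in the core.*

The second is the classical bound on the size of a combinatorial trade (Frankl and Pach, 1983; see also Kahn, Linial, and Samorodnitsky, 1996). We include the standard proof.

**Lemma 2.** *If two different multisets of subsets of $N$ have the same value $o_J$ for all $|J|\le r$, then each has at least $2^r$ members.*

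*Proof.* Cancel common members. The two multisets are then disjoint, of equal size, and non-empty. This settles $r=0$.

For $r\ge1$, take a member $X$ of the first, a member $X'$ of the second, and a voter $i$ lying in exactly one of $X$ and $X'$. Split each multiset into the sets that contain $i$ and those that do not. The overlaps of $J$ in these parts are $o_{J\cup\{i\}}$ and $o_J-o_{J\cup\{i\}}$. So corresponding parts agree for all $|J|\le r-1$. One pair of corresponding parts differs in $X$, and the other differs in $X'$. By induction, every part has at least $2^{r-1}$ members. ∎

**Theorem 2.** *For every $k$, some rule of order $\lfloor\log k\rfloor+1$ satisfies the core and respects dominance at size $k$.*

*Proof.* Among the committees that maximize $\operatorname{HE}$, select those that maximize $\sum_iu_i(W)$. This rule satisfies the core. For fixed $n$ and $k$, both quantities depend only on the multiset $\{N(c):c\in W\}$. There are finitely many such multisets, so their lexicographic ranking is represented by a real-valued function. For $r=\lfloor\log k\rfloor+1$ we have $k<2^r$, so by Lemma 2 the multiset is determined by $\Phi_r(W)$. Hence the rule has order $r$.

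Suppose $W$ wins, $c\in W$, $d\notin W$, and $N(c)\subsetneq N(d)$. Replace $c$ by $d$, redirect the payments for $c$ to $d$, and let the additional supporters of $d$ pay zero. This shows that $\operatorname{HE}$ does not decrease. The total utility increases, a contradiction. ∎

**Corollary 1.** *The least order $r^*(k)$ of a rule that satisfies the core at size $k$ obeys*
$$\log k-2\log(\log k+2)-3\;<\;r^*(k)\;\le\;\lfloor\log k\rfloor+1 .$$

*Proof.* The upper bound is Theorem 2. Together with Theorem 1, it gives $k<(r^*+1)^22^{r^*+3}\le(\log k+2)^2\,2^{r^*+3}$. ∎

## 4 Approximating the Core

### 4.1 No welfarist rule improves on PAV

The lower bound of Peters and Skowron under the Pigou–Dalton principle uses a small group whose utility comes entirely from commonly approved candidates. Such a group can keep these candidates and spend nearly all of its share on private ones. Lemma 1 lets us choose the group after seeing the welfare vector that the rule likes best, so we need no assumption on the objective.

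**Theorem 3.** *Let $\ell\ge2$ be an integer, let $k\ge9\ell^4$, and let $f$ have order 1 at size $k$. Then there are a profile, a winning committee $W$, and a deviation $(S,T)$ such that*
$$u_i(W)\le\ell\quad\text{and}\quad u_i(T)\ge u_i(W)+\ell\qquad\text{for all } i\in S .$$
*In particular, for $k\ge144$ and $\lambda<2$, no welfarist rule satisfies the $\lambda$-core at size $k$.*

*Proof.* Let $n=\lfloor k/(\ell+\frac12)\rfloor$ and $s=2\ell$, and note that $n\ge\ell s$. Let $\mathcal H$ consist of all multisets of $\ell$ sets of $s$ voters. They all have excess $\ell(s-1)$, so they are 1-equivalent. Let $W$ be leading. If some voter has utility 0, she deviates alone to $\ell$ private candidates and we are done. So assume that all utilities are positive.

Let $z$ be the number of voters with $u_i(W)\le\ell$. By (1), $(n-z)(\ell+1)\le k+\ell(s-1)$. Since $n>k/(\ell+\frac12)-1$, it follows that
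$$(\ell+1)z>\frac{k}{2\ell+1}-(\ell+1)-\ell(s-1)\ge(\ell+1)\,\ell(s-1).$$
The last inequality is equivalent to $k\ge4\ell^4+8\ell^3+\ell^2+\ell+1$, which holds by assumption. Thus $z>\ell(s-1)$, and some set $S$ of $s$ voters has a common utility $b\in\{1,\dots,\ell\}$.

Let $H'$ consist of $b$ copies of $S$ and of $\ell-b$ further sets of size $s$, disjoint from $S$ and from each other. Then $\deg_i(H')\le u_i(W)$ for all $i$. Let $G$ consist of any $|H_W|$ members of $H'$. By Lemma 1, some winning committee in $P(H')$ gives utility $b$ to every member of $S$.

Let $T$ consist of the $b$ shared candidates of $S$ and of $\ell$ private candidates of each member of $S$. Then $|T|\le\ell+s\ell=s(\ell+\frac12)\le sk/n$, and $u_i(T)=b+\ell$ for all $i\in S$.

For the last claim take $\ell=2$, so that $u_i(T)\ge\max(2u_i(W),2)$ for all $i\in S$. ∎

### 4.2 The factor 2 persists at higher orders for rules that respect dominance

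An objective of order 2 would notice the commonly approved candidates in the last proof. To hide them, we need two skeletons $E$ and $O$ with the same overlaps for groups of size 2 to $r$, such that $E$ gives much more utility than $O$ and is cheap for a large coalition. The even and odd subsets do not suffice, since their degrees differ only by one.

**Lemma 3.** *Let $r\ge1$ and $K\ge7$ be integers, and let $R=2Kr^2$. Let $p\ge R^3$ be a prime with $r\ln p<R^2/8$. There is a positive integer $v_0\le p^{5r}$ such that the following holds. For every positive multiple $v$ of $v_0$ and every set $B$ of voters with $R^3\le|B|\le p$, there are skeletons $E_B$ and $O_B$ of subsets of $B$ such that*

- *(a) $o_J(E_B)=o_J(O_B)$ whenever $2\le|J|\le r$;*
- *(b) every voter in $B$ has degree $\delta$ in $O_B$ and degree $\delta+v$ in $E_B$, where $\delta\le7v/K$;*
- *(c) $|E_B|\le2Rv$;*
- *(d) every member of $E_B$ and of $O_B$ contains at least $R^2/2$ voters.*

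*Moreover, $\delta$, $|E_B|$, and $|O_B|$ do not depend on $B$.*

The proof is in the appendix.

There is a second difficulty. The rule sees where the skeletons are placed, and it can obstruct an exchange of $O_B$ for $E_B$ by giving low utility to a single voter in $B$. We therefore place skeletons on a nested system of blocks, and show that the rule cannot obstruct all of them.

**Theorem 4.** *Let $0<\varepsilon\le1$, $k\ge4$, and*
$$1\le r\le\frac{\varepsilon}{432}\cdot\frac{\log k}{\log\log k}.$$
*Then no rule of order $r$ that respects dominance satisfies the $(2-\varepsilon)$-core at size $k$.*

*Proof.* Suppose that $f$ is such a rule.

**Parameters.** Set
$$D=\lceil8/\varepsilon\rceil,\quad K=7D^2,\quad R=2Kr^2,\quad Q=R^3,\quad h=R^2/2,\quad n=Q^{D+1}.$$
Since $8\le D\le9/\varepsilon$, we have $48Dr\le\log k/\log\log k$, and in particular $4Dr\le\log k$. Hence
$$k\ge(4Dr)^{48Dr}\ge R^{24Dr}.$$

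By Bertrand's postulate, there is a prime $p$ with $Q^D\le p\le2Q^D\le R^{4D}$. From $Dr=\sqrt{R/14}$ and $\ln R\le\sqrt R$ we get $r\ln p\le4Dr\ln R<2R<R^2/8$. So Lemma 3 applies, with $v_0\le R^{20Dr}$.

We have $D^2nv_0\le R^{1+(3D+3)+20Dr}\le k$. Thus the interval from $\frac{k}{n(D-2)}$ to $\frac{k}{n(D-3)}$ has length at least $v_0$, and we can fix a positive multiple $v$ of $v_0$ with
$$(D-3)\,v\le k/n\le(D-2)\,v. \tag{3}$$

**The profiles.** For $j=1,\dots,D$, partition $N$ into consecutive intervals of $Q^j$ voters, called *blocks of height $j$*. For each block $B$, take $E_B$ and $O_B$ from Lemma 3.

A *plan* $b$ assigns a non-negative integer $b_B$ to every block, subject to two conditions: the blocks with $b_B>0$ are pairwise disjoint, and at each height the values sum to $D$. Write $b(i)=\sum_{B\ni i}b_B$. By disjointness, $b(i)\le D$.

For every block $B$ and every $\beta\in\{1,\dots,D\}$, there is a plan with $b_B=\beta$ in which all other values are 0 or 1. Indeed, such a plan needs at most $D^2$ blocks of positive value, and we can choose them inside distinct blocks of height $D$, of which there are $Q\ge D^2$.

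Let $\mathcal H$ consist of the skeletons
$$H(b)=\sum_B\big(b_B\,E_B+(D-b_B)\,O_B\big),$$
one for each plan $b$. By (a), they agree on $o_J$ for $2\le|J|\le r$. They also have the same excess, because $\operatorname{ex}(E_B)-\operatorname{ex}(O_B)=v|B|-|E_B|+|O_B|$ depends only on the height of $B$. So they are $r$-equivalent. Each voter lies in $D$ blocks, so (b) gives
$$\deg_i(H(b))=\mu+b(i)\,v,\qquad\text{where }\mu=D^2\delta\le v. \tag{4}$$

**Step 1.** *If $V$ wins in $P(H(b))$, then $u_i(V)\ge2v$ for all voters, and fewer than $h$ voters have $u_i(V)\le(b(i)+2)v$.*

By (3), a single voter can afford $(D-3)v\ge5v$ private candidates. This gives the first claim.

Suppose that a set $S$ of $h$ voters contradicts the second claim. Let $T$ contain the shared candidates from all summands $b_BE_B$, and $(D-4)v$ private candidates of each member of $S$. By (c), $T$ contains at most $D^2\cdot2Rv\le hv$ shared candidates. Hence $|T|\le h(D-3)v\le hk/n$, and $(S,T)$ is a deviation. Every $i\in S$ has $u_i(T)\ge(b(i)+D-4)v>1$. Since $b(i)\le D$,
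$$\frac{u_i(T)}{u_i(V)}\ge\frac{b(i)+D-4}{b(i)+2}\ge\frac{2D-4}{D+2}=2-\frac8{D+2}>2-\varepsilon .$$
So $V$ is not in the $(2-\varepsilon)$-core, a contradiction.

**Step 2.** *If $V$ wins in $P(H(b))$, then $V$ contains every shared candidate.*

Suppose that a shared candidate $d$ is missing. Since $f$ respects dominance, $V$ contains no private candidate of any voter in $N(d)$. By (4), each such voter has $u_i(V)\le(b(i)+1)v$. By (d), $|N(d)|\ge h$. This contradicts Step 1.

**Step 3.** *Let $W$ be leading, and put $z_i=\lfloor(u_i(W)-\mu)/v\rfloor$. There is a block in which the minimum of the values $z_i$ lies in $\{1,\dots,D\}$ and is attained by at least $h$ voters.*

By Step 1 and $\mu\le v$, all $z_i$ are at least 1. The excess of a skeleton is at most the sum of its degrees, so (1) and (4) give
$$\sum_{i\in N}u_i(W)\le k+n\mu+vD(Q+Q^2+\dots+Q^D)\le k+n\mu+nv .$$
By (3), the average of the $z_i$ is therefore at most $D-1$.

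Suppose that no block has the stated property. Pick a voter $i$ uniformly at random. Let $B_j$ be the block of height $j$ that contains $i$, let $B_0=\{i\}$, and let $m_j$ be the minimum of $z$ on $B_j$. Then
$$1\le m_D\le m_{D-1}\le\dots\le m_0=z_i .$$
If $z_i\le D$, then $m_{j-1}=m_j\le D$ for some $j\in\{1,\dots,D\}$.

Fix $j$, and condition on a block $B_j$ with $m_j\le D$. Then $B_{j-1}$ is uniformly distributed over $Q$ disjoint parts of $B_j$, and fewer than $h$ of these parts contain a voter attaining $m_j$. So the event $m_{j-1}=m_j\le D$ has probability at most $h/Q=1/(2R)$. By the union bound, the average of the $z_i$ is at least $(D+1)(1-\frac{D}{2R})\ge D$, a contradiction.

**Step 4.** Let $B$ be the block from Step 3, and let $\beta$ be its minimum. Choose a plan $b'$ with $b'_B=\beta$ and all other values at most 1. Then $b'(i)\le z_i$ for all voters, so $\deg_i(H(b'))\le u_i(W)$ by (4). By Step 2, $H_W$ belongs to $\mathcal H$, and so it is $r$-equivalent to $H(b')$.

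Apply Lemma 1 with $G=H'=H(b')$. It yields a winning committee $W'$ in $P(H(b'))$ with the same welfare vector as $W$. At least $h$ voters in $B$ have $z_i=\beta=b'(i)$, and each of them satisfies
$$u_i(W')<\mu+(\beta+1)v\le(b'(i)+2)\,v .$$
This contradicts Step 1. ∎

The assumption that $f$ respects dominance is used only in Step 2. It is not restrictive in itself: PAV respects dominance, and so does the rule of Theorem 2, which satisfies the exact core. We have not optimized the constant 432, and Theorem 4 should be read as a statement about very large $k$.

**Related techniques.** The number of committee members approved by at least one voter of a coalition is the size of a union of sets, while an objective of order $r$ sees only intersections of at most $r$ sets. How well such intersections determine a union is the subject of approximate inclusion–exclusion (Linial and Nisan, 1990; Kahn, Linial, and Samorodnitsky, 1996). The interpolation nodes in the proof of Lemma 3 come from the dual polynomial for OR of Špalek (2008), in the form given by Bun and Thaler (2013). We combine them with the standard construction of $r$-wise independent variables from polynomials (Joffe, 1974), which keeps the number of candidates small.

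## 5 Conclusion

The conflict between welfarism and the core is the first case of a more general limit on objective functions. To guarantee the core with $k$ seats, an objective must examine groups of about $\log k$ voters, and this is enough. If the rule respects dominance, it must examine groups of nearly that size even to improve on PAV by a constant.

Three questions remain. First, does Theorem 4 hold for rules that do not respect dominance? We have removed this assumption only for order 1. Second, is order $O(\log k/\log\log k)$ enough for some constant factor below 2? Third, is the $\log\log k$ term in Corollary 1 necessary?

## References

- H. Aziz, M. Brill, V. Conitzer, E. Elkind, R. Freeman, and T. Walsh. Justified representation in approval-based committee voting. *Social Choice and Welfare*, 2017.
- A. Baychkov. Beyond the limits of welfarism: An affordable proportional approval voting rule. arXiv:2611.33521, 2026.
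- P. Becker, M. Greger, and D. Peters. Existence of the core in approval-based committee elections. arXiv:2609.11912, 2026.
- M. Brill, P. Gölz, D. Peters, U. Schmidt-Kraepelin, and K. Wilker. Approval-based apportionment. *Mathematical Programming*, 2024.
- M. Bun and J. Thaler. Dual lower bounds for approximate degree and Markov–Bernstein inequalities. arXiv:1302.6191, 2013.
- P. Frankl and J. Pach. On the number of sets in a null $t$-design. *European Journal of Combinatorics*, 1983.
- P. Gölz and H. Yaghoubizade. Approval-based apportionment: Like portioning, approximately like committee voting. arXiv:2608.27605, 2026.
- A. Joffe. On a set of almost deterministic $k$-independent random variables. *Annals of Probability*, 1974.
- J. Kahn, N. Linial, and A. Samorodnitsky. Inclusion-exclusion: Exact and approximate. *Combinatorica*, 1996.
- N. Linial and N. Nisan. Approximate inclusion-exclusion. *Combinatorica*, 1990.
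- D. Peters. The core of approval-based committee elections with few seats. *IJCAI*, 2025.
- D. Peters and P. Skowron. Proportionality and the limits of welfarism. *ACM Conference on Economics and Computation*, 2020. arXiv:1911.11747.
- R. Špalek. A dual polynomial for OR. arXiv:0803.4516, 2008.

## A Deferred Proof

*Proof of Lemma 3.* It suffices to treat $v=v_0$, since taking $v/v_0$ copies of both skeletons gives the general case. Put
$$t=\lfloor p/(Kr^2)\rfloor,\qquad\mathcal A=\{1\}\cup\{Kj^2:j=1,\dots,r\}.$$
Then $t/p\ge1/R$, and $ta\le p$ for all $a\in\mathcal A$.

**Families with prescribed overlaps.** Identify $B$ with a subset of the field $\mathbb F_p$, and let $w\colon B\to\mathbb F_p$ be a function chosen below. For $a\in\mathcal A$ and a polynomial $\varphi$ over $\mathbb F_p$ of degree less than $r$, define
$$S_{\varphi,a}=\big\{x\in B:\ \varphi(x)+w(x)\in\{0,1,\dots,ta-1\}\big\}.$$
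Let $U_a$ be the multiset of these $p^r$ sets. The values of a uniformly random $\varphi$ at up to $r$ distinct points are independent and uniform. So, for any $w$,
$$o_J(U_a)=p^{r-|J|}(ta)^{|J|}\qquad\text{for } J\subseteq B,\ |J|\le r. \tag{5}$$

Now choose $w$ uniformly at random. For fixed $\varphi$, the size of $S_{\varphi,1}$ is binomial with mean $|B|t/p\ge R^2$. By the Chernoff bound, it is below $R^2/2$ with probability at most $e^{-R^2/8}$. Since $p^re^{-R^2/8}<1$, we can fix $w$ so that $|S_{\varphi,1}|\ge R^2/2$ for all $\varphi$. As $S_{\varphi,1}\subseteq S_{\varphi,a}$, all members of all the families $U_a$ have at least this size. Our skeletons will be sums of these families, so (d) holds.

**Weights.** For $a\in\mathcal A$, let
$$L_a=\prod_{a'\in\mathcal A\setminus\{a\}}\frac{a'}{a'-a}.$$
Lagrange interpolation at 0 gives
$$\sum_{a\in\mathcal A}L_a=1,\qquad\sum_{a\in\mathcal A}L_a\,a^{q}=0\quad\text{for } q=1,\dots,r. \tag{6}$$
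We have $L_1=\prod_{j=1}^r\frac{Kj^2}{Kj^2-1}>0$. For the other nodes, let $l$ range over $\{1,\dots,r\}\setminus\{j\}$. The identities $\prod_l|l-j|=(j-1)!\,(r-j)!$ and $\prod_l(l+j)=\frac{(r+j)!}{2j\cdot j!}$ give
$$|L_{Kj^2}|=\frac1{Kj^2-1}\prod_l\frac{l^2}{|l^2-j^2|}=\frac{2}{Kj^2-1}\cdot\frac{\binom{2r}{r+j}}{\binom{2r}{r}}\le\frac4{Kj^2}.$$
Hence
$$\sum_{a:\,L_a<0}|L_a|\le\frac4K\cdot\frac{\pi^2}6\le\frac7K. \tag{7}$$

Let $\Delta=K\,(2r)!\prod_{j=1}^r(Kj^2-1)$ and $m_a=\Delta|L_a|/a$. These numbers are integers. This is clear for $a=1$, and
$$m_{Kj^2}=2\binom{2r}{r+j}\Big(\frac{r!}{j}\Big)^2\prod_l(Kl^2-1).$$
Set $v_0=\Delta\,t\,p^{r-1}$. Since $\Delta\le p\cdot p^{2r}\cdot p^r$ and $t\le p$, we have $v_0\le p^{4r+1}\le p^{5r}$.

**The skeletons.** Define
$$E_B=\sum_{a:\,L_a>0}m_aU_a,\qquad O_B=\sum_{a:\,L_a<0}m_aU_a .$$
For $J\subseteq B$ with $1\le|J|=q\le r$, equation (5) yields
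$$o_J(E_B)-o_J(O_B)=\Delta\,t^qp^{r-q}\sum_{a\in\mathcal A}L_a\,a^{q-1}.$$
By (6), this equals $v_0$ for $q=1$ and equals 0 for $q\ge2$. If $J\not\subseteq B$, both overlaps are 0. This proves (a).

Every voter in $B$ has degree $|L_a|v_0$ in $m_aU_a$. By (7), her degree in $O_B$ is $\delta=v_0\sum_{L_a<0}|L_a|\le7v_0/K$, and her degree in $E_B$ is $\delta+v_0$. This proves (b).

The multiset $m_aU_a$ has $m_ap^r=|L_a|v_0\cdot\frac p{ta}\le R|L_a|v_0$ members. Therefore $|E_B|\le R(\delta+v_0)\le2Rv_0$, which proves (c).

Finally, the numbers $m_a$ do not depend on $B$, and so neither do $\delta$, $|E_B|$, and $|O_B|$. ∎
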